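# Timely Punishments Suffice for Accountability in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

Rational agents that exchange messages over a dynamic network may prefer to receive without sending. Vilaça and Rodrigues asked on which networks an equilibrium protocol can prevent this when an oblivious adversary chooses the topology. They proved that the network must allow *timely punishments*. For general exchanges, where the benefit of a message may barely exceed its cost, their protocol needs much more: every graph must be 2-connected, and agents must know their neighbours' degrees. They left open the gap between their necessary and sufficient conditions.

We show that timely punishments are also sufficient. A single protocol enforces accountability against every adversary restricted by timely punishments, for all utilities of general exchanges, provided that agents are sufficiently patient. Agents need only the identities of their neighbours, and the network may be disconnected in every round. The memory and messages of this protocol grow with time; as in the original model, the cost of a message is fixed.

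We also study *safe-bounded* protocols, which never omit messages, use finite memory, and end punishments in bounded time. With four or more agents and no knowledge of degrees, no such protocol works for all utilities, even on 2-connected graphs. A safe-bounded protocol does exist under timely punishments if it is given a bound on their delay and a lower bound, above the sending cost, on the loss they cause. In the worst case, the patience it requires is optimal up to one round of discounting, when the number of agents and the delay bound are at least three.

## 1 Introduction

In file sharing and gossip dissemination, a node pays to upload and benefits from downloading. A protocol for rational nodes must therefore make each omitted message cost more than it saves. This is hard in a dynamic network. The victim of an omission may never meet the offender again, and those who hear of the omission may not know whether it has already been punished.

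*Necessary and Sufficient Conditions.* Vilaça and Rodrigues [12] model this problem as a repeated game on an evolving graph with $n$ agents. Sending costs $1$, receiving costs $\alpha$, a value is worth $\beta$, a punishment causes a loss $\pi$, and the future is discounted by $\delta$. They show that accountability requires timely punishments: news of each interaction of an agent must be able to reach one of its later neighbours within some fixed number $\rho$ of rounds, without that agent's help.

They give two sufficient conditions. Timely punishments suffice in *valuable* exchanges, which have two additional kinds of action, $\pi>n$, and $\beta=\Omega(n\rho)$. In *general* exchanges, one protocol must work whenever $\pi\ge\beta>1+\alpha$. There they assume that each graph stays connected when any one agent is removed, and that agents know their neighbours' degrees. They also identify a further necessary condition, *eventual distinguishability*, and ask how to close the remaining gap.

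*Contributions.* We work in the same model, with the same solution concept.

1. Accountability can be enforced in general pairwise exchanges **if and only if** the adversary is restricted by timely punishments (Theorem 2). The protocol depends only on $n$. It is not told the utilities, $\delta$, $\rho$, or any degree. Its memory, messages and punishment durations are unbounded.

2. Boundedness cannot be added to this result. For $n\ge4$ and without knowledge of degrees, there is an adversary that generates only 2-connected graphs and against which no safe-bounded protocol works for all utilities (Theorem 3).

3. A safe-bounded protocol tuned to the parameters enforces accountability under timely punishments with delay $\rho$ whenever $\pi\ge\beta>1+\alpha$ and
$$(\pi-1)\,\delta^{\rho}>(n-1)(1-\delta^{\rho})$$
(Theorem 5). For $n,\rho\ge3$, there is a network with delay $\rho$ on which every protocol needs $(\pi-1)\,\delta^{\rho-1}\ge(n-1)(1-\delta^{\rho})$ (Theorem 4).

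*Summary of Results.* In the table, TP stands for timely punishments and agents are sufficiently patient.

| Protocols | Vilaça and Rodrigues [12] | This paper |
|---|---|---|
| One for all utilities | 2-connectivity with known degrees suffices | TP is necessary and sufficient |
| Safe-bounded, tuned to the parameters | TP suffices in valuable exchanges | TP suffices whenever $\pi\ge\beta>1+\alpha$ |
| Safe-bounded, one for all utilities | 2-connectivity with known degrees suffices | 2-connectivity alone does not suffice ($n\ge4$) |

The newly covered networks include static trees and periodic schedules of matchings.

*Related work.* The closest work is [12]. Besides the model, we take two devices from it: punishments that cost the sender as much as cooperation, and reports that the accused agent cannot influence. Adversarial evolving graphs were studied by Kuhn, Lynch and Oshman [8].

Community enforcement under random matching goes back to Kandori [6] and Ellison [3]. Takahashi [11] sustains cooperation through punishments by third parties when a partner's past play is observable. Nava and Piccione [9] allow uncertainty about a fixed network. Benso [2] proves a Folk Theorem on fixed 2-connected networks with local communication. None of these five papers treats a topology that changes adversarially.

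Our strategies are best responses after every global history, so they are belief-free in the sense developed in [4, 5, 10]. Both protocols start from tit-for-tat [1]. The new ingredient is how third parties supplement it without coordinating.

## 2 Model

We recall the model of [12]. The agents are $\mathcal N=\{1,\dots,n\}$, with $n\ge2$, and rounds are numbered $1,2,\dots$. Before the first round, the adversary picks an *evolving graph* $G=(G^1,G^2,\dots)$ from a commonly known set $\mathcal G^*$. Each $G^t$ is an undirected graph on $\mathcal N$ with private and reliable links. At the start of round $t$, each agent learns the identities of its neighbours in $G^t$. Our protocols ignore any further information about the topology.

### 2.1 Pairwise Exchanges

*Actions and histories.* In each round, every agent simultaneously chooses one of three actions towards each neighbour. It *defects* by sending nothing, *cooperates* by sending its value, or *punishes*, for instance by sending garbage in place of the value. The last two actions also carry monitoring information. This is drawn from a finite set, which may depend on the round.

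A round-$m$ *history* consists of $G$ and all actions before round $m$. An agent recalls its own neighbourhoods, its own actions, and the actions taken towards it. These observations determine its information set. A *protocol* $\vec\sigma$ assigns a strategy to each agent.

*Utility.* On each edge, an agent pays $1$ unless it defects, whatever the content of its message. It also obtains $\beta-\alpha$ if the neighbour cooperates, $\beta-\alpha-\pi$ if the neighbour punishes, and $0$ if the neighbour defects. Utilities are added over edges and discounted by $\delta\in(0,1)$ per round. Throughout, utilities are *admissible*:
$$\alpha\ge0,\qquad \pi\ge\beta>1+\alpha .$$

### 2.2 Enforcing Accountability

*Solution Concept.* A belief system gives a distribution over the histories in each information set, conditional on $G$. It is *consistent* with $\vec\sigma$ if it is the limit of the Bayesian beliefs of completely mixed protocols that converge to $\vec\sigma$ [7]. The protocol is a *$\mathcal G^*$-Oblivious Adversary Perfect Equilibrium* ($\mathcal G^*$-OAPE) if, under some consistent belief system, no agent gains by deviating at any information set, conditional on any $G\in\mathcal G^*$.

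Consistent beliefs always exist. Mix $\vec\sigma$ at every information set with the uniform distribution, using weight $1/c$. Each conditional probability is then a bounded rational function of $1/c$, so it converges as $c\to\infty$.

For given utilities and $\delta$, a protocol *enforces accountability* if it is a $\mathcal G^*$-OAPE in which all agents cooperate as long as nobody deviates. It enforces accountability *in general pairwise exchanges* if, for every admissible utility, it does so for all $\delta$ sufficiently close to $1$.

## 3 Key Concepts

*Safe-bounded protocols.* A protocol is *safe* if it never prescribes a defection. It is *bounded* if it has finitely many states and there is a $T$ with the following property: when all agents follow the protocol from any round-$m$ history, they all cooperate from round $m+T$ on.

*Punishment Opportunities.* An *$i$-edge* is a pair $e=(j,t)$ such that $i$ and $j$ are neighbours in $G^t$. We write $t(e)=t$ and say that $e$ *belongs to* $j$. We order pairs $(j,t)$ by round, breaking ties by identity, and denote this total order by $\prec$.

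We write $(j,t)\leadsto(l,t')$ if there are agents $j=v_0,\dots,v_r=l$, with $r\ge0$, and rounds $t<t_1<\dots<t_r<t'$ such that $v_{c-1}$ and $v_c$ are neighbours in $G^{t_c}$ for each $c$. We write $\leadsto_i$ if these agents can all be chosen different from $i$. An $i$-edge $f$ is a *punishment opportunity* (PO) for an $i$-edge $e$ if $e\leadsto_i f$.

*Timely Punishments.* An evolving graph is *$\rho$-timely* if, for every agent $i$, every $i$-edge $e$ has a PO $f$ with $t(f)\le t(e)+\rho$. (The constant in [12] is our $\rho+1$.) The adversary is *restricted by timely punishments* if, for some $\rho$, all members of $\mathcal G^*$ are $\rho$-timely.

The relation $\leadsto_i$ is transitive. Hence, in a $\rho$-timely graph, every $i$-edge $e$ has POs $f_1,f_2,\dots$ in strictly increasing rounds with
$$t(f_s)\le t(e)+s\rho. \tag{1}$$

*Report protocols.* A *report on $i$* is a pair $((j,t),b)$ with $j\ne i$ and $b\in\{0,1\}$. It states that $i$ met the *witness* $j$ in round $t$, and the bit $b=1$ states that $i$ defected. Each agent $l$ keeps a *record* of reports on each $i\ne l$, initially empty, and attaches all its records to every message. At the end of round $t$, it updates its record on $i$ as follows.

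1. If $i$ was a neighbour, $l$ adds $((l,t),b)$, where $b=1$ iff $i$ defected towards $l$.
2. It examines the reports on $i$ received from neighbours *other than $i$*, in a fixed order. It adds $((j,s),b)$ if $j\neq l$, $s<t$, and it holds no report for $(j,s)$.
3. It may *prune* reports, by a fixed rule that ignores their bits.

Records are functions of an agent's observations, so they are defined after every history. In a *report protocol*, agents maintain these records and never defect. Agent $l$ punishes a neighbour $i$ using fresh coins, with a probability determined by the present and past values of its record on $i$. This probability is zero if all the bits have been zero. Thus a report protocol is safe, and everybody cooperates as long as nobody deviates.

## 4 Properties of Report Protocols

Fix a report protocol, an evolving graph $G$, an agent $i$, and a round-$m$ history $h$. The history may contain lies and defections by any agents. From $h$ on, let $i$ behave arbitrarily while the others follow the protocol. Let $E$ be the set of $i$-edges of rounds $m$ and later, and let $D\subseteq E$ be the set on which $i$ defects.

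### 4.1 Accuracy of Records

Records may be wrong about the past. The first lemma shows that they are accurate about rounds $m$ and later.

**Lemma 1.** *The records on $i$ satisfy the following.*

*(a) The pairs $(j,t)$ that appear in each record at each time are determined by $G$ and $h$. So are the bits of all reports with $t<m$.*

*(b) Every report $(e,b)$ with $t(e)\ge m$ has $e\in E$, and $b=1$ iff $e\in D$.*

*(c) If $(l,t')$ is a PO for $e\in E$, then $l$ holds the report for $e$ at the start of round $t'$, unless some agent has pruned it earlier.*

*Proof.* At the start of round $m$, the records are determined by $h$. By steps 1 and 2, they mention only rounds before $m$. In each later round, every agent other than $i$ sends its true record to all its neighbours, and whatever $i$ says about itself is ignored. A report for a round $t\ge m$ can therefore originate only in step 1, where it is accurate. No decision to add or prune a pair depends on a bit. Induction on the round gives (a) and (b).

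For (c), the witness holds the report at the end of round $t(e)$. Unless it is pruned, the report then crosses each edge of the path that defines $e\leadsto_i(l,t')$. ∎

### 4.2 Last-Defection Principle

By Lemma 1, the probability that $i$ is punished on $f\in E$, given the history before round $t(f)$, is a function $p_f(D)$. It depends only on the members of $D$ from rounds before $t(f)$.

Call $(D,e)$ a *last defection* if $D\subseteq E$ is finite, $e\in E$, and $e'\prec e$ for all $e'\in D$. Its effect on the edge $f$ is
$$\Delta_f=p_f(D\cup\{e\})-p_f(D).$$
This vanishes when $t(f)\le t(e)$.

**Lemma 2.** *A report protocol enforces accountability if, for all $G\in\mathcal G^*$, agents $i$, histories $h$, and last defections $(D,e)$,*
$$\pi\sum_{f\in E}\delta^{\,t(f)-t(e)}\Delta_f\ \ge\ 1. \tag{2}$$

*Proof.* The neighbours of $i$ always send, and $i$ pays the same for cooperating and for punishing. So the expected utility of any strategy of $i$ after $h$ is a constant plus the expectation of
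$$U(D)=\sum_{f\in E}\delta^{\,t(f)-m}\bigl(\mathbf 1[f\in D]-\pi\,p_f(D)\bigr).$$
Inequality (2) says that $U(D\cup\{e\})\le U(D)$ for every last defection. Adding the members of a finite set $D$ in increasing order gives $U(D)\le U(\emptyset)$. The same holds for infinite $D$, because truncating $D$ after round $t$ changes $U$ by at most $n(1+\pi)\delta^{t-m}/(1-\delta)$.

Following the protocol yields $D=\emptyset$. It is therefore optimal after every history, and hence at every information set under any beliefs. ∎

## 5 Enforcing Accountability in General Pairwise Exchanges

We first recall why timely punishments are necessary. We then give a protocol that needs nothing else.

### 5.1 Need for Timely Punishments

The following result and its argument are from [12]. We include a short proof for completeness.

**Theorem 1 (Vilaça and Rodrigues).** *If the adversary is not restricted by timely punishments, then no protocol enforces accountability, for any admissible utility and any $\delta$.*

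*Proof.* Suppose that some protocol does. Choose $a$ with $n\pi\delta^{a}/(1-\delta)<1$. Some $G\in\mathcal G^*$ has an $i$-edge $e=(j,t)$ with no PO up to round $t+a$. Let $i$ defect on $e$ and otherwise act as if it had sent the prescribed message.

Compare this run with the run without deviation, using the same coins. By induction on $s\le t+a$, the observations of an agent $l\ne i$ can differ at the start of round $s$ only if $e\leadsto_i(l,s)$. No such agent is a neighbour of $i$ in round $s$. So $i$ gains $1$ and loses nothing up to round $t+a$. Afterwards it loses at most $\pi$ per edge, and the deviation is profitable. ∎

### 5.2 A $\mathcal G^*$-OAPE for General Pairwise Exchanges with Timely Punishments

Since $\pi$ may be arbitrarily close to $1$, each defection must cause essentially one additional punishment. An agent that always defects thus uses up every opportunity to punish it, and there is no room for punishing a defection twice. Yet agents that cannot talk to each other must each be ready to punish it. This is the obstacle identified in [12].

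Our protocol $\vec\sigma^{\rm dep}$ allows any number of agents to punish the same defection. A punishment by a third party is only a *deposit*, which that same party later refunds by waiving a punishment of its own. To have punishments left to waive, victims retaliate after a random, heavy-tailed delay.

The protocol is a report protocol without pruning. We describe how $l$ treats $i$. Let $l_1\prec l_2\prec\cdots$ be the $i$-edges that belong to $l$. Set $d_l(x)=1$ if $i$ defected on $l_x$, and $d_l(x)=0$ otherwise. For $x\le0$, let $l_x$ be a dummy that precedes every pair $(j,t)$, and set $d_l(x)=0$.

Let $\omega=(M,J,K)$ have independent components, where $J$ is uniform on $\mathcal N$ and
$$\Pr[M\ge s]=\frac1{\sqrt s},\qquad \Pr[K=s]=\frac1{s(s+1)}\qquad(s=1,2,\dots).$$

For $x\ge1$, consider the record of $l$ on $i$ at the start of round $t(l_x)$. We say that $(x,\omega)$ *selects* $e$ if

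- $J\notin\{i,l\}$,
- the $K$-th most recent report with witness $J$ in this record exists and is for $e$, and
- $l_{x-M}\prec e$.

In that case, let $b_l(x,\omega)$ be the bit of this report. If nothing is selected, or if $x\le0$, let $b_l(x,\omega)=0$. A selected pair always satisfies
$$l_{x-M}\prec e\prec l_x. \tag{3}$$

Define two bits by the following table.

| | $A_l(x,\omega)$ | $B_l(x,\omega)$ |
|---|---|---|
| $b_l(x,\omega)=0$ | $d_l(x)$ | $d_l(x-M)$ |
| $b_l(x,\omega)=1$ | $1$ | $d_l(x)$ |

> **Protocol $\vec\sigma^{\rm dep}$.** On the edge $l_z$, agent $l$ draws a fresh $\omega$ and tosses a fair coin.
>
> - On heads, it punishes $i$ iff $A_l(z-1,\omega)=1$.
> - On tails, it punishes $i$ iff $B_l(z-M,\omega)=1$.
>
> When it does not punish, it cooperates.

The first row of the table is delayed tit-for-tat. In the second row, $l$ takes a deposit, postpones its answer to $l_x$, and waives its answer to $l_{x-M}$.

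We now verify (2). Fix a $\rho$-timely $G$, an agent $i$, a history $h$, and a last defection $(D,e)$ with $e=(j,t)$. For $a\ge0$, let
$$C_a=\sum_{f\in E:\ t(f)\le t+a}\Delta_f$$
be the expected number of additional punishments in the first $a$ rounds. Let $N_l$ be the number of $i$-edges that belong to $l$ up to round $t+a$. We use $\Delta$ for the change in any quantity when $D$ is replaced by $D\cup\{e\}$.

Summing the punishment probabilities over $z\le N_l$ and changing the index gives $C_a=\sum_{l\ne i}C_a^l$, where
$$C_a^l=\frac12\,\mathbb E_\omega\Bigl[\sum_{x\le N_l-1}\Delta A_l(x,\omega)+\sum_{x\le N_l-M}\Delta B_l(x,\omega)\Bigr]. \tag{4}$$
Terms with $x\le0$ vanish. By Lemma 1, adding $e$ to $D$ does not change which pairs are selected, and it changes the bit of no report other than that for $e$.

Let $q$ be the number of $i$-edges that belong to $j$ in rounds $t+1,\dots,t+a$. Lemma 3 shows that the victim collects almost one punishment when $q$ is large.

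**Lemma 3.** $C_a^j\ge\Pr[2M\le q]\ge1-\sqrt{2/(q+1)}$.

*Proof.* Let $e=j_y$, so that $N_j=y+q$. Agent $j$ never selects its own reports, so no $b_j(x,\omega)$ changes. The only input that changes is $d_j(y)$, from $0$ to $1$.

Fix $\omega$ and write $b=b_j(y,\omega)$. By (3), a pair selected by $(y+M,\omega)$ comes after $e$. Since $e$ is the last defection, Lemma 1(b) gives $b_j(y+M,\omega)=0$. The only possible nonzero changes are therefore
$$\Delta A_j(y,\omega)=1-b,\qquad \Delta B_j(y,\omega)=b,\qquad \Delta B_j(y+M,\omega)=1.$$
They are nonnegative and add up to $2$. All three appear in (4) when $2M\le q$, which proves the first inequality. The second follows from $\Pr[2M>q]=(\lfloor q/2\rfloor+1)^{-1/2}$. ∎

Lemma 4 shows that refunds never exceed deposits, and that many deposits are outstanding when $q$ is small.

**Lemma 4.** *For every $l\notin\{i,j\}$ we have $C_a^l\ge0$. Moreover,*
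$$\sum_{l\notin\{i,j\}}C_a^l\ \ge\ \frac{a/\rho-q-n}{2n\,(q+1)(q+2)\sqrt{a+1}}.$$

*Proof.* No $d_l(x)$ changes. So $A_l(x,\omega)$ and $B_l(x,\omega)$ change only if $(x,\omega)$ selects $e$, in which case $b_l(x,\omega)$ changes from $0$ to $1$. Then $e\prec l_x$ by (3), so $d_l(x)=0$, and the table gives
$$\Delta A_l(x,\omega)=1,\qquad \Delta B_l(x,\omega)=-d_l(x-M)\ge-1.$$
Whenever the second term appears in (4), so does the first, because $M\ge1$. Hence
$$C_a^l\ \ge\ \frac12\sum_{x=1}^{N_l-1}\Pr\bigl[(x,\omega)\text{ selects }e\text{ and }M>N_l-x\bigr]\ \ge\ 0. \tag{5}$$

By (1), $e$ has at least $\lfloor a/\rho\rfloor$ POs up to round $t+a$. Discard the $q$ that belong to $j$, and discard $l_{N_l}$ for each $l\notin\{i,j\}$. At least $a/\rho-q-n$ POs remain. Each has the form $l_x$ with $l\notin\{i,j\}$ and $x\le N_l-1$.

Fix one of them. By Lemma 1(c), $l$ holds the report for $e$ at the start of round $t(l_x)$. By Lemma 1(b), this is the $k$-th most recent report with witness $j$ for some $k\le q+1$.

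Suppose that $J=j$, $K=k$ and $M\ge a+1$. We have $t<t(l_x)\le t+a$, and $l$ has at most one $i$-edge per round. So $l_{x-M}$ is a dummy or lies before round $t$, and $N_l-x<M$. Thus the event in (5) occurs. Its probability is at least
$$\frac1n\cdot\frac1{(q+1)(q+2)}\cdot\frac1{\sqrt{a+1}}.$$
Summing over the remaining POs proves the lemma. ∎

The two lemmas together give the main result.

**Theorem 2.** *If the adversary is restricted by timely punishments, then the safe protocol $\vec\sigma^{\rm dep}$ enforces accountability in general pairwise exchanges. Consequently, some protocol enforces accountability in general pairwise exchanges if and only if the adversary is restricted by timely punishments.*

*Proof.* Let all members of $\mathcal G^*$ be $\rho$-timely, and fix an admissible utility. Since $\pi>1$, we may set
$$\varepsilon=\frac{\pi-1}{2\pi},\qquad Q=\lceil 2/\varepsilon^2\rceil,\qquad a_0=32\,n^2\rho^2Q^4 .$$
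Consider any last defection. By Lemmas 3 and 4, every $C_a^l$ is nonnegative, including $C_a^j$. We claim that $C_a\ge1-\varepsilon$ for all $a\ge a_0$.

If $q+1\ge Q$, this follows from Lemma 3. Otherwise $q+2\le Q$, and $a/\rho-q-n\ge a/(2\rho)$. Lemma 4 then gives
$$C_a\ \ge\ \frac{a/(2\rho)}{2nQ^2\sqrt{2a}}\ =\ \sqrt{a/a_0}\ \ge\ 1 .$$
This proves the claim.

Since $C_0=0$ and $C_a\le na$, summation by parts yields
$$\sum_{f\in E}\delta^{\,t(f)-t}\Delta_f=(1-\delta)\sum_{a\ge1}\delta^aC_a\ \ge\ (1-\varepsilon)\,\delta^{a_0}.$$
As $\pi(1-\varepsilon)=(\pi+1)/2$, inequality (2) holds whenever $\delta^{a_0}\ge2/(\pi+1)$. This condition involves only $n$, $\rho$, $\pi$ and $\delta$, and it holds for all $\delta$ close enough to $1$. Lemma 2 proves the first statement, and Theorem 1 gives the converse. ∎

### 5.3 Relation to Eventual Distinguishability

In [12], safe-bounded protocols are shown to need eventual distinguishability, and safe protocols a weaker variant of it. We explain why this does not conflict with Theorem 2.

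Let $\Phi^G_R(m)$ be the set of POs, in rounds before $m+R$, for $i$-edges of rounds $m$ and later. For round $m$ to be *$(G,i,R)$-indistinguishable*, there must in particular be $G_1,G_2\in\mathcal G^*$ such that

1. for $c=1,2$ and each $(j,t)\in\Phi^{G_c}_R(m)$, the causal past of $(j,t)$ under $\leadsto$, with the neighbourhoods observed in it, is the same in $G_c$ and $G$; and
2. $|\Phi^{G_1}_R(m)\cap\Phi^{G_2}_R(m)|<k$, where $k$ is the degree of $i$ in round $m$.

We read $k$ as the degree in all three evolving graphs, which is how the proof in [12] uses it. Both distinguishability conditions hold if, for some $R$, no round is indistinguishable.

**Proposition 1.** *If all members of $\mathcal G^*$ are $\rho$-timely and $R>3n\rho$, then no round is $(G,i,R)$-indistinguishable.*

*Proof.* Suppose that round $m$ is. Condition 2 gives $k\ge1$. In $G_1$, take an $i$-edge of round $m$ and its POs $f_1,\dots,f_{3n}$ from (1). Two of the last $n$ belong to the same agent $j$, say in rounds $t<t'$. Then $(i,s)\leadsto(j,t')$ for every $s<t$. By condition 1, $i$ has the same neighbours in $G_1$ and $G$ before round $t$.

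The first $2n$ $i$-edges from round $m$ on are therefore the same in $G_1$ and $G$, and they lie before round $m+R$. The same holds for $G_2$. At least $n+1$ of these edges follow another one that belongs to the same agent, so they are POs in both $G_1$ and $G_2$. This contradicts condition 2. ∎

## 6 Enforcing Accountability with Bounded Protocols

We now turn to finite memory and punishments of bounded duration. We identify two requirements and then give a protocol that meets them.

### 6.1 Need for Knowledge of the Utilities

The protocol of [12] for general exchanges is safe-bounded and uses the degrees of neighbours. We show that it cannot do without them. A safe-bounded protocol for all utilities must eventually answer each defection with almost exactly one punishment. It cannot be so precise if the punishers do not know how many they are.

Let $n\ge4$ and $i=n$. Define $\mathcal G^\circ$ as follows. In every round $s$, agents $1,\dots,n-1$ form a clique, and the neighbourhood $V_s$ of $i$ is any member of
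$$\mathcal V=\bigl\{\{1,2\},\{1,3\},\{2,3\},\{1,2,3\}\bigr\}.$$
Every graph is 2-connected, and every member of $\mathcal G^\circ$ is $2$-timely.

**Theorem 3.** *Let $n\ge4$ and $\mathcal G^*=\mathcal G^\circ$, and suppose that agents learn only the identities of their neighbours. Then no safe-bounded protocol enforces accountability in general pairwise exchanges.*

*Proof.* Suppose that one does, with convergence time $T\ge1$. For $m\ge0$, let $\tau^m$ be the strategy in which $i$ defects on all edges up to round $m$ and follows the protocol afterwards. Let $P_m(G)$ be the expected total number of punishments of $i$ when it plays $\tau^m$ and the others follow the protocol. All these punishments occur by round $m+T$, and $P_0(G)=0$. For $m\ge1$, define the *excess*
$$o_m(G)=P_m(G)-P_{m-1}(G)-|V_m| .$$

*Fact 1: $o_m(G)\ge0$.* Consider a round-$m$ information set of $i$ that is reached with positive probability under $\tau^{m-1}$. Consistent beliefs there are those given by Bayes' rule under $\tau^{m-1}$, because the probabilities of $i$'s own actions cancel (see [12, Proposition 2]).

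Switching from $\tau^{m-1}$ to $\tau^m$ saves $|V_m|$. Since the protocol is safe, the only other effect on the utility of $i$ is through later punishments. Let $W_s$ be the change in the expected number of round-$s$ punishments. Averaging the equilibrium inequality over these information sets gives
$$|V_m|\le\pi\sum_{s=m+1}^{m+T}\delta^{s-m}W_s .$$
The $W_s$ do not depend on the utilities or on $\delta$, and they add up to $P_m(G)-P_{m-1}(G)$. Take $\alpha=0$ and $\beta=\pi$. Letting $\delta\to1$ and then $\pi\to1$ proves the fact.

*Fact 2: there are $m\ge1$ and $V_1,\dots,V_m$ such that $o_m(G)<5^{-T}$ for every $G\in\mathcal G^\circ$ with this prefix.* The partial sum
$$O_m(G)=\sum_{s\le m}o_s(G)=P_m(G)-\sum_{s\le m}|V_s|$$
is at most $3T$, and it depends only on $V_1,\dots,V_{m+T}$. Let $O^*$ be its supremum over all $m$ and $G$. Choose $m_0$ and $G_0$ with $O_{m_0}(G_0)>O^*-5^{-T}$, and put $m=m_0+T$. If $G$ agrees with $G_0$ up to round $m$, then Fact 1 gives
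$$O^*\ge O_m(G)\ge O_{m_0}(G_0)+o_m(G),$$
which proves the fact.

Fix this prefix and let $V_{m+1},\dots,V_{m+T}$ vary over $\mathcal V$. In round $s$, a neighbour $l$ of $i$ observes nothing about $V_s$ except that $l\in V_s$. So there are functions $w_{l,s}$ with
$$|V_m|+o_m(G)=\sum_{s=m+1}^{m+T}\ \sum_{l\in V_s}w_{l,s}(V_{m+1},\dots,V_{s-1}). \tag{6}$$

Give each two-element set in $\mathcal V$ the weight $c(V)=1$, and give $\{1,2,3\}$ the weight $-2$. Then
$$\sum_Vc(V)=1,\qquad \sum_V|c(V)|=5,\qquad \sum_{V\ni l}c(V)=0\quad(l=1,2,3).$$
Multiply (6) by $\prod_{s=m+1}^{m+T}c(V_s)$ and sum over all choices of the $T$ sets. On the right, the term for round $s$ vanishes when we sum over $V_s$, so the total is $0$. On the left, Facts 1 and 2 show that the total is at least $|V_m|-5^T\cdot5^{-T}\ge1$. This is a contradiction. ∎

### 6.2 Need for Patience

An agent may defect towards everybody at once and then interact only rarely. This limits how impatient agents can be, under any protocol.

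**Theorem 4.** *For $n\ge3$ and $\rho\ge3$, there is a $\rho$-timely evolving graph $G$ with the following property. If $G\in\mathcal G^*$ and some protocol enforces accountability for an admissible utility and a discount factor $\delta$, then*
$$(\pi-1)\,\delta^{\rho-1}\ \ge\ (n-1)(1-\delta^\rho).$$

*Proof.* Fix agents $i\ne j$. The agents other than $i$ form a clique in every round. Agent $i$ is adjacent to everybody in round $1$, is adjacent only to $j$ in rounds $\rho,2\rho,\dots$, and is otherwise isolated.

Every link recurs within $\rho$ rounds, except the round-$1$ links between $i$ and agents $l\ne j$. For these, $(j,\rho)$ is a PO for the $i$-edge $(l,1)$, and $(j,\rho+1)$ is a PO for the $l$-edge $(i,1)$. So $G$ is $\rho$-timely.

Let $i$ defect on all its edges. Compared with mutual cooperation, it gains $n-1$ in round $1$ and loses at most $\pi-1$ on each later edge. Equilibrium therefore requires $n-1\le(\pi-1)\sum_{s\ge1}\delta^{s\rho-1}$, which is the stated inequality. ∎

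### 6.3 A Bounded $\mathcal G^*$-OAPE with Timely Punishments

Our bounded protocol $\vec\sigma^{\rm int}$ treats a defection as a debt to the victim, who collects it at their next meeting. Until then, everybody who knows of the debt charges *interest* on it. The interest compensates for discounting, so it does not matter when the victim returns, or whether it returns at all. An agent has at most $n-1$ creditors at a time, so the interest needs only a small share of the opportunities to punish.

The parameters are $\rho$, a lower bound $\pi_0>1$ on $\pi$, and a number $\gamma\in(0,1)$ such that
$$(\pi_0-1)\,\gamma>(n-1)(1-\gamma). \tag{7}$$
Equivalently, $\pi_0\gamma>1+(n-2)(1-\gamma)$. So we can choose an integer $L\ge1$ for which
$$\eta=\frac{1-\gamma}{1-\gamma^L}\quad\text{and}\quad Z=1+(n-2)\eta\quad\text{satisfy}\quad Z\le\pi_0\gamma .$$

> **Protocol $\vec\sigma^{\rm int}$.** This is a report protocol. At the end of round $t$, each record keeps only the most recent report of each witness, and drops that report too if its round is at most $t-L\rho$.
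>
> When $l$ meets $i$, let $b_j$ be the bit of its report on $i$ with witness $j$, or $0$ if it has none. Agent $l$ punishes $i$ with probability
> $$\frac1Z\Bigl(b_l+\eta\sum_{j\notin\{i,l\}}b_j\Bigr).$$

**Theorem 5.** *Suppose that (7) holds and that all members of $\mathcal G^*$ are $\rho$-timely. Then $\vec\sigma^{\rm int}$ is safe-bounded, and it enforces accountability for every admissible utility with $\pi\ge\pi_0$ and every $\delta$ with $\delta^\rho\ge\gamma$.*

*Proof.* A report can be stored with its age in place of its round, so the number of states is finite. Once all agents follow the protocol, no new report has bit $1$, and the old reports expire within $L\rho$ rounds. Thus the protocol is safe-bounded.

Fix a last defection $(D,e)$ with $e=(j,t)$. By Lemma 1, for $f=(l,t')$ we have $\Delta_f=0$ unless $l$ holds the report for $e$ at the start of round $t'$. If it does, then $\Delta_f=1/Z$ when $l=j$, and $\Delta_f=\eta/Z$ otherwise.

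Let $t+u$ be the round of the next $i$-edge that belongs to $j$, with $u=\infty$ if there is none. By Lemma 1(b), no report with witness $j$ supersedes the report for $e$ before the end of round $t+u$. By Lemma 1(c), the report for $e$ is therefore held at every PO for $e$ up to round $t+\min(u,L\rho)$.

Let $f_1,f_2,\dots$ be as in (1), so that $\delta^{t(f_s)-t}\ge\gamma^s$. Put $X=Z\sum_f\delta^{t(f)-t}\Delta_f$. There are two cases.

- If $u>L\rho$, then $f_1,\dots,f_L$ belong to agents other than $j$, so
$$X\ge\eta(\gamma+\dots+\gamma^L)=\gamma .$$

- If $u\le L\rho$, let $s=\lceil u/\rho\rceil$. The POs $f_1,\dots,f_{s-1}$ lie before round $t+u$, and $(j,t+u)$ is a further PO. Since $\eta\ge1-\gamma$ and $\delta^u\ge\gamma^s$,
$$X\ge(1-\gamma)(\gamma+\dots+\gamma^{s-1})+\gamma^s=\gamma .$$

In both cases, the left side of (2) is at least $\pi_0\gamma/Z\ge1$. Lemma 2 completes the proof. ∎

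Taking $\pi_0=\pi$ and $\gamma=\delta^\rho$ gives the condition stated in the introduction. It differs from the necessary condition of Theorem 4 only by a factor $\delta$ and by strictness.

For every $\pi_0>1$, condition (7) holds for some $\gamma<1$. In particular, suppose that receiving costs are known to satisfy $\alpha\ge\alpha_0>0$. Then $\pi_0=1+\alpha_0$ gives one safe-bounded protocol for all such admissible utilities and sufficiently patient agents. The impossibility in Theorem 3 thus arises only because $\pi$ may approach $1$.

### 6.4 Complexity

A state or message of $\vec\sigma^{\rm int}$ holds at most one report per ordered pair of agents, which takes $O(n^2\log(L\rho+1))$ bits. For $\pi_0=1+\varepsilon$ with $0<\varepsilon\le1$, we may take $L=\lceil n/\varepsilon\rceil$ and $\gamma$ close to $1$, because $Z$ then approaches $1+(n-2)/L<\pi_0$. With sufficiently patient agents, $O(n^2\log(n\rho/\varepsilon))$ bits therefore suffice.

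If $n\ge3$ and every graph is 2-connected, a report on $i$ reaches all other agents within $n-2$ rounds, so we may take $\rho=n-1$. For fixed $\varepsilon$, this gives $O(n^2\log n)$ bits. The protocol of [12], which does not need $\varepsilon$, uses $O(n^3)$ bits.

In round $t$, a message of $\vec\sigma^{\rm dep}$ holds $O(n^2t)$ reports.

## 7 Discussion

Timely punishments characterise the adversaries against which accountability can be enforced in general pairwise exchanges. Connectivity and knowledge of degrees matter only if a safe protocol must be both bounded and independent of the utilities.

Three questions remain. First, we have not characterised the adversaries that admit such a protocol. Theorem 3 and Proposition 1 show that timely punishments and eventual distinguishability together are not enough. Second, $\vec\sigma^{\rm dep}$ relies on the assumption that the cost of a message does not depend on the monitoring information it carries. We do not know whether Theorem 2 holds with messages of fixed size. Third, our equilibria address deviations by one agent at a time, so the problem of collusion raised in [12] is still open.
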